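# Elementary Consistency Proofs for Score-Based Discovery of Latent Variable Causal Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Score-based methods can recover causal relations among variables that are never measured. Ng et al. (2024) showed that, under generalized faithfulness, a linear latent variable model of least dimension that generates the population covariance is algebraically equivalent to the truth. For 1-factor models, they showed that it is also Markov equivalent to the truth. Their proof of this guarantee passes through model dimension, parameter identifiability, and the correctness of earlier constraint-based algorithms. We replace that chain with one determinant identity and a calculation on three variables. We also prove algebraic equivalence by factoring a polynomial, without the dimension theory of varieties. Both results are obtained at full strength. Finally, we show by example that the extension to latent hierarchical structures does not hold as stated.

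## 1. Introduction

In many scientific problems the causal variables of interest are latent, and only noisy measurements of them are available. Causal discovery must then determine how many latent variables there are, which measurements belong to each, and how the latent variables influence one another.

Early answers were constraint-based. Silva et al. (2003; 2006) group the measurements using vanishing tetrads, and then test conditional independence among latent variables through rank conditions (see also Spirtes et al., 2000). Huang et al. (2022) and Dong et al. (2024) apply rank conditions to hierarchical structures.

A score-based alternative was given by Ng et al. (2024), building on Ghassami et al. (2020). It selects a graph of least dimension among those that generate the covariance matrix. Their consistency result has a general part, algebraic equivalence (their Theorem 1), and a structural part, Markov equivalence for 1-factor models (their Theorem 2). The proof of the first asserts that strictly fewer constraints mean strictly larger dimension. The proof of the second combines the first with results of Bollen (1989), Geiger et al. (2001), Leung et al. (2016), and Silva et al. (2003; 2006).

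Later work follows related routes. Dong et al. (2026) treat groups of $k$ latent variables with $2k$ pure measured children, again reaching Markov equivalence through algebraic equivalence. Asiaee et al. (2026) justify the dimension step for mixed graphs using irreducible complex varieties. Zhang et al. (2026) assume a known measurement structure and first identify the latent covariance matrix. We show that the 1-factor guarantee needs neither dimension theory nor parameter identification.

**Contributions.**

- We prove the 1-factor guarantee directly (Theorem 2). This is the main simplification. The only graphical theorem used is the description of Markov equivalence by skeletons and v-structures.
- We give a complete elementary proof of algebraic equivalence (Theorem 1). It keeps the outline of Ng et al. and proves their asserted step in a few lines.
- We give a counterexample to their remaining theorem, on hierarchical structures (Proposition 1).

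**Notations.** For lists of indices $U$ and $V$, $M_{U,V}$ is the submatrix of $M$ with rows $U$ and columns $V$. The entries of $\Sigma$ and $\Phi$ are $\sigma_{ij}$ and $\phi_{ab}$. A directed acyclic graph (DAG) $\mathcal G$ has $|\mathcal G|$ edges. Results of Ng et al. are numbered as in arXiv:2605.20396.

## 2. Latent Variable Causal Models

We describe the model in Section 2.1, and its constraints and dimension in Section 2.2.

### 2.1. Problem Setting

Measured variables $X=(X_1,\dots,X_m)$ and latent variables $L$ satisfy

$$L=CL+E_L,\qquad X=BL+E_X.$$

The noise terms are independent Gaussians with positive diagonal covariance matrices $\Omega_L$ and $\Omega_X$. The matrices $B$ and $C$ are supported on the edges of a DAG $\mathcal G$. Let $\mathbb G^m$ be the set of these DAGs, with any finite number of latent variables. The covariance matrices of $L$ and $X$ are

$$\Phi=(I-C)^{-1}\Omega_L(I-C)^{-\top},\qquad \Sigma=B\Phi B^\top+\Omega_X.$$

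The matrix $\Phi$ is positive definite. Since $C$ is nilpotent, $\Sigma$ is a polynomial function of the edge coefficients and noise variances, which range over an open set.

Two DAGs are Markov equivalent if and only if they have the same skeleton and the same v-structures (Verma & Pearl, 1990). A v-structure is a triple $a\to c\leftarrow b$ with $a$ and $b$ nonadjacent. Latent variables may be relabeled in this comparison.

### 2.2. Equality Constraints and Degrees of Freedom

Let $\mathcal M(\mathcal G)$ be the set of matrices $\Sigma$ generated by $\mathcal G$, with zero edge coefficients allowed. Let $H(\mathcal G)$ be the ideal of real polynomials in the entries of $\Sigma$ that vanish on $\mathcal M(\mathcal G)$. Graphs with the same ideal are *algebraically equivalent* (van Ommen & Mooij, 2017).

**Definition 1 (Degrees of freedom).** Polynomials $g_1,\dots,g_d$ in the entries of $\Sigma$ are *free in* $\mathcal G$ if $P(g_1,\dots,g_d)\notin H(\mathcal G)$ for every nonzero polynomial $P$. The largest such $d$ is $\dim(\mathcal G)$.

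This is the usual model dimension. It equals the maximal rank of the Jacobian of the parameterization, which is how Ng et al. compute it. Appendix A.2 includes the classical proof of this equality.

## 3. Score-Based Identification

We state the faithfulness assumption and the score in Section 3.1, and the general identification result in Section 3.2.

### 3.1. Faithfulness and Scoring Function

Let $\mathcal G^*$ be the true graph and $\Sigma^*\in\mathcal M(\mathcal G^*)$ the population covariance. As in Dong et al. (2026), fix a finite set of generators of $H(\mathcal G)$ for each $\mathcal G\in\mathbb G^m$.

**Assumption 1 (Generalized faithfulness; Ghassami et al., 2020).** Each of these generators that vanishes at $\Sigma^*$ belongs to $H(\mathcal G^*)$.

The choice of generators is discussed in Appendix A.1. Our consistency proofs use only the immediate consequence that, for all $\mathcal G\in\mathbb G^m$,

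$$\Sigma^*\in\mathcal M(\mathcal G)\quad\Longrightarrow\quad H(\mathcal G)\subseteq H(\mathcal G^*).\tag{1}$$

As in the proofs of Ng et al., the large sample limit means that the score is evaluated at $\Sigma^*$:

$$\operatorname{score}_{\dim}(\mathcal G)=\begin{cases}\dim(\mathcal G)&\text{if }\Sigma^*\in\mathcal M(\mathcal G),\\ \infty&\text{otherwise.}\end{cases}$$

We define $\operatorname{score}_{\rm edge}$ in the same way, with $|\mathcal G|+m$ in place of $\dim(\mathcal G)$. This is the form of the score in their Theorem 2.

### 3.2. Identification up to Algebraic Equivalence

The following result places no structural restriction on the graphs. The proof is in Appendix B.1.

**Theorem 1 (Algebraic equivalence).** *Suppose Assumption 1 holds and $\mathcal G^*\in\mathbb K\subseteq\mathbb G^m$. Every minimizer $\hat{\mathcal G}$ of $\operatorname{score}_{\dim}$ over $\mathbb K$ satisfies $H(\hat{\mathcal G})=H(\mathcal G^*)$.*

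**Remark 1.** The case $\mathbb K=\mathbb G^m$ is Theorem 1 of Ng et al. The idea of the proof is that a true constraint missed by $\hat{\mathcal G}$ would itself be an extra degree of freedom of $\hat{\mathcal G}$. The factorization used to show this is a standard device in commutative algebra.

## 4. Linear 1-Factor Models

We now turn to recovering the graph itself. Section 4.1 gives the identity on which the argument rests, and Section 4.2 states the guarantee.

**Assumption 2 (1-factor graph).** Every measured variable has exactly one parent, and every latent variable has at least two measured children.

### 4.1. A Determinant Identity

Let $L_{p(i)}$ be the parent of $X_i$, and let $\lambda_i$ be the coefficient of that edge. For $i\ne j$ we have $\sigma_{ij}=\lambda_i\lambda_j\phi_{p(i)p(j)}$. Let $U$ and $V$ be disjoint lists of distinct measured indices, of equal length. Taking one factor out of each row and each column gives

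$$\det\Sigma_{U,V}=\Big(\prod_{i\in U\cup V}\lambda_i\Big)\det\Phi_{p(U),p(V)}.\tag{2}$$

Each latent variable can supply one child to $U$ and another to $V$. Thus every minor of $\Phi$ appears, up to these factors, as a minor of $\Sigma$.

### 4.2. Consistency

**Theorem 2 (Correctness).** *Suppose Assumption 1 holds. Let $\mathbb K$ be a family of graphs satisfying Assumption 2, with $\mathcal G^*\in\mathbb K$. Every minimizer $\hat{\mathcal G}$ of $\operatorname{score}_{\rm edge}$ over $\mathbb K$ is Markov equivalent to $\mathcal G^*$. The same holds for $\operatorname{score}_{\dim}$.*

Theorem 2 of Ng et al. is the case where $\mathbb K$ consists of all 1-factor graphs with at least three measured children per latent variable. They suggest in a footnote that two may suffice, and the model class of Dong et al. (2026) includes that case.

The proof, in Appendix B.2, applies (2) twice. The first application reads the measurement model from $\Sigma^*$. The second turns each missing latent edge of $\hat{\mathcal G}$ into a minor of $\Phi$ that vanishes for *all* parameters of $\mathcal G^*$. We may then set all but one or two latent coefficients to zero and evaluate the minor by hand.

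**Remark 2.** Grouping by tetrads and testing latent independence with two measurements per variable are ideas of Spirtes et al. (2000) and Silva et al. (2003; 2006). Deducing equality of skeletons from an edge count is familiar in the fully observed case (Raskutti & Uhler, 2018). We prove what is needed from these ideas directly, as Table 1 summarizes.

*Table 1. Ingredients of the two proofs of the 1-factor guarantee, with score $|\mathcal G|+m$.*

| Step | Ng et al. (2024) | Appendix B.2 |
|---|---|---|
| Use of minimality | Their Theorem 1 and a dimension formula resting on Bollen, Geiger et al., and Leung et al. | An edge count |
| Measurement model | Silva et al. (2003, Corollary 1) | Equation (2) for $2\times2$ minors |
| Latent structure | Silva et al. (2006, Theorem 20) | Equation (2) and a three-variable calculation |

## 5. Linear Latent Hierarchical Structures

Ng et al. also state an extension to hierarchical structures. We recall it in Section 5.1 and refute it in Section 5.2.

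### 5.1. The Stated Guarantee

In their terminology, $\mathbf V$ is a *pure-child set* of a latent set $\mathbf A$ if it consists of children of $\mathbf A$, its parents together form exactly $\mathbf A$, and neither it nor its descendants meet $\mathbf A$. A set $\mathbf A$ of $k$ latent variables is an *atomic cover* if:

1. It has a pure-child set $\mathbf V$ of size at least $k+1$.
2. Its members have the same parents, and it d-separates $\mathbf V$ from a set $\mathbf N$ of at least $k+1$ common neighbors outside $\mathbf A$.
3. It cannot be partitioned into smaller atomic covers.

**Assumption 3 (Hierarchical graph; Ng et al., 2024).** Every latent variable lies in an atomic cover, and there are no triangles. If $\mathbf W$ consists of colliders (common children) of two covers $\mathbf A_1,\mathbf A_2$ with minimal d-separating set $\mathbf T$, then $|\mathbf W|+|\mathbf T|\ge|\mathbf A_1|+|\mathbf A_2|$.

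Their statement involves three operators, of which we need only the following properties:

- $\mathcal O_{\rm skeleton}$ only adds missing edges from a cover to its pure children.
- $\mathcal O_{\min}$ only merges covers of equal size.
- $\mathcal O_{\rm atomic}$ only adds edges within covers.

Let $\hat{\mathcal G}$ minimize $\operatorname{score}_{\dim}$ over graphs that satisfy Assumption 3 and are fixed by $\mathcal O_{\min}\circ\mathcal O_{\rm skeleton}$. Their Theorem 3 states that, under Assumptions 1 and 3, $\mathcal O_{\rm atomic}(\hat{\mathcal G})$ is Markov equivalent to $\mathcal O_{\rm atomic}(\mathcal O_{\min}(\mathcal O_{\rm skeleton}(\mathcal G^*)))$.

### 5.2. A Counterexample

Let $\mathcal G_1$ have latent variables $L_1,\dots,L_4$, each pointing to all of $X_1,\dots,X_{10}$. Obtain $\mathcal G_2$ by adding a latent variable $L_0$ that points to $L_1,\dots,L_4$. The following result is proved in Appendix B.3.

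**Proposition 1 (Non-identifiability).** *Both graphs satisfy Assumption 3 and are fixed by $\mathcal O_{\rm skeleton}$ and $\mathcal O_{\min}$. Moreover, $\mathcal M(\mathcal G_1)=\mathcal M(\mathcal G_2)$. Consequently, Theorem 3 of Ng et al. is false as stated.*

The example uses the classical fact that unrestricted loadings absorb correlations among factors (Anderson & Rubin, 1956). No estimator can distinguish the two graphs, so changing the score does not help.

**Remark 3.** Algorithm 2 of Ng et al. bounds the dimensions of $\mathcal G_1$ and $\mathcal G_2$ by $44$ and $48$. The two dimensions are equal, so the example also refutes their conjecture that this bound is tight.

## 6. Conclusion and Discussion

We proved algebraic equivalence for arbitrary structures and Markov equivalence for 1-factor models by short elementary arguments. As in Ng et al., these results concern the score at the population covariance and do not address BIC.

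We do not provide a corrected theorem for general hierarchical structures. Proposition 1 shows that one would need a stronger graphical assumption or a coarser notion of equivalence.

---

# Supplementary Material

## A. Further Discussions

### A.1. Generalized Faithfulness

Ng et al. do not specify which polynomials represent the constraints in their faithfulness assumption. Any choice that generates each ideal $H(\mathcal G)$ implies (1), so Theorems 1 and 2 hold for every such choice.

Allowing all real polynomials would make the assumption unsatisfiable whenever $\sigma_{ij}\notin H(\mathcal G^*)$ for some $i\neq j$. Indeed, $\sigma_{ij}(\sigma_{11}-\sigma^*_{11})$ is then a constraint of the edgeless graph that vanishes at $\Sigma^*$ but is not in $H(\mathcal G^*)$.

With finite generating sets, Assumption 1 holds for almost all parameters of $\mathcal G^*$. There are countably many generators, and each one outside $H(\mathcal G^*)$ vanishes only on a null set of parameters.

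### A.2. Degrees of Freedom and Jacobian Rank

We recall the classical Jacobian criterion, which reconciles the two definitions of dimension. Let $\theta\mapsto\Sigma(\theta)$ be a polynomial parameterization of $\mathcal M(\mathcal G)$ by an open subset of $\mathbb R^q$, with maximal Jacobian rank $r$.

At a point of rank $r$, some $r$ entries of $\Sigma$ have independent gradients. Their values fill an open subset of $\mathbb R^r$, so they are free. Hence $\dim(\mathcal G)\ge r$.

Conversely, let $g_1,\dots,g_d$ be free. Extend the polynomials $y_i=g_i(\Sigma(\theta))$ to a transcendence basis $y_1,\dots,y_q$ of $\mathbb R(\theta)$. For each $j$, choose a nonzero polynomial $P_j$ with $P_j(\theta_j,y)=0$, of least degree in its first argument. This degree is positive, and minimality gives $\partial_1P_j(\theta_j,y)\ne0$.

Differentiating the relation puts the $j$th unit vector in the span of $\nabla y_1,\dots,\nabla y_q$ over $\mathbb R(\theta)$. These $q$ gradients are therefore independent. By the chain rule, the first $d$ lie in the row space of the Jacobian of $\Sigma(\theta)$. Hence $d\le r$.

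## B. Proofs

### B.1. Proof of Theorem 1

*Proof.* The true graph has finite score. Hence $\hat{\mathcal G}$ generates $\Sigma^*$ and $\dim(\hat{\mathcal G})\le d:=\dim(\mathcal G^*)$. By (1), $H(\hat{\mathcal G})\subseteq H(\mathcal G^*)$.

Suppose $f\in H(\mathcal G^*)\setminus H(\hat{\mathcal G})$, and let $g=(g_1,\dots,g_d)$ be free in $\mathcal G^*$. Write an arbitrary nonzero polynomial in $d+1$ variables as

$$P(t,y)=t^kQ(t,y),\qquad Q(0,y)\not\equiv0.$$

On $\mathcal M(\mathcal G^*)$ we have $Q(f,g)=Q(0,g)$, which is not identically zero there. So $Q(f,g)$ lies outside $H(\mathcal G^*)$, and hence outside $H(\hat{\mathcal G})$.

Thus $f$ and $Q(f,g)$ are both nonzero polynomials in the parameters of $\hat{\mathcal G}$. So is $f^kQ(f,g)=P(f,g)$, which therefore does not vanish on the whole open parameter set. Hence $f,g_1,\dots,g_d$ are free in $\hat{\mathcal G}$, contradicting $\dim(\hat{\mathcal G})\le d$. ∎

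### B.2. Proof of Theorem 2

*Proof.* Consider first $\operatorname{score}_{\rm edge}$. The true graph has finite score, so $\hat{\mathcal G}$ generates $\Sigma^*$ and $|\hat{\mathcal G}|\le|\mathcal G^*|$.

**Step 1: the measurement models agree.** Let $\mathcal G$ be either graph, and fix parameters of $\mathcal G$ that generate $\Sigma^*$.

Every $\lambda_i$ is nonzero. Otherwise, deleting the edge into $X_i$ leaves a graph in $\mathbb G^m$ that generates $\Sigma^*$ and imposes $\sigma_{ij}=0$ for all $j\ne i$. By (1), $\mathcal G^*$ imposes these constraints too. This is false when $X_j$ is a sibling of $X_i$ in $\mathcal G^*$.

We claim that, for $i\ne j$,

$$p(i)=p(j)\iff\det\Sigma^*_{(i,j),(k,l)}=0\ \text{ for all distinct }k,l\notin\{i,j\}.$$

If $p(i)=p(j)$, the submatrix of $\Phi$ in (2) has two equal rows. If $p(i)\neq p(j)$, choose a sibling $X_k$ of $X_i$ and a sibling $X_l$ of $X_j$ in $\mathcal G$. The four indices are distinct, and the minor of $\Phi$ in (2) is principal, hence positive. This proves the claim.

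The right side of the claim depends only on $\Sigma^*$. After relabeling, the two graphs therefore have the same latent variables and the same map $p$.

**Step 2: a minor that vanishes in both graphs.** Let $a,b$ be distinct latent vertices that are nonadjacent in $\hat{\mathcal G}$. Name them so that $b$ precedes $a$ in a topological order of $\hat{\mathcal G}$. Let $S$ list the parents of $a$ in $\hat{\mathcal G}$, so that $a,b\notin S$, and put

$$\Delta=\det\Phi_{(a,S),(b,S)}.$$

In $\hat{\mathcal G}$, the variable $L_a$ is a linear combination of $L_S$ plus noise uncorrelated with $L_b$ and $L_S$. The first row of the matrix is thus a combination of the others, and $\Delta=0$ for all parameters of $\hat{\mathcal G}$.

Choose disjoint lists $U,V$ with $p(U)=(a,S)$ and $p(V)=(b,S)$. By (2) and (1),

$$\det\Sigma_{U,V}\in H(\hat{\mathcal G})\subseteq H(\mathcal G^*).$$

Applying (2) to $\mathcal G^*$ with every $\lambda_i=1$ shows that $\Delta=0$ for all parameters of $\mathcal G^*$ as well.

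**Step 3: the skeletons agree.** To *keep* some latent edges means to give them coefficient $1$, give all other latent edges coefficient $0$, and set $\Omega_L=I$. A member of $S$ on no kept edge then has variance $1$ and is uncorrelated with the other latent variables, so it drops out of $\Delta$.

If $a$ and $b$ were adjacent in $\mathcal G^*$, keeping that edge would give $\Delta=\phi_{ab}=1$, contrary to Step 2. So every adjacency of $\mathcal G^*$ is an adjacency of $\hat{\mathcal G}$. Since $|\hat{\mathcal G}|\le|\mathcal G^*|$, the skeletons are equal.

**Step 4: the v-structures agree.** A measured variable has one parent and no children, so it lies in no v-structure. Let $c$ be a common neighbor of a nonadjacent latent pair $a,b$, with $S$ and $\Delta$ as in Step 2. In either graph, keep the two edges of the path $a-c-b$. Then $\Delta$ takes the following values.

| Path $a-c-b$ | $c\notin S$: $\ \Delta=\phi_{ab}$ | $c\in S$: $\ \Delta=\phi_{ab}\phi_{cc}-\phi_{ac}\phi_{cb}$ |
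|---|---|---|
| Collider | $0$ | $0-1=-1$ |
| Fork | $1$ | $1-1=0$ |
| Chain, in either direction | $1$ | $2-2=0$ |

Since $\Delta=0$ in both graphs, each has a collider on this path exactly when $c\notin S$. The v-structures therefore agree, and the graphs are Markov equivalent.

Finally, consider $\operatorname{score}_{\dim}$. The edge count was used only for the reverse inclusion of skeletons in Step 3. Theorem 1 now gives $H(\hat{\mathcal G})=H(\mathcal G^*)$, so that inclusion follows by exchanging the two graphs in Steps 2 and 3. ∎

### B.3. Proof of Proposition 1

*Proof.* Write $\mathbf A=\{L_1,\dots,L_4\}$.

**Atomic covers.** A cover is the set of parents of some variables outside it. The nonempty parent sets of single variables are $\mathbf A$ and, in $\mathcal G_2$, $\{L_0\}$. Their union is not a cover, because it contains every child of $L_0$. So $\mathbf A$ and $\{L_0\}$ are the only candidates, and neither can be partitioned into smaller covers.

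For $\mathbf A$, whose members have the same parents, take $\mathbf V=\{X_1,\dots,X_5\}$ and $\mathbf N=\{X_6,\dots,X_{10}\}$. The second vertex of any path from $\mathbf V$ to $\mathbf N$ is a non-collider in $\mathbf A$. Hence $\mathbf A$ is a cover in both graphs.

For $\{L_0\}$, take $\mathbf V=\{L_1,L_2\}$ and $\mathbf N=\{L_3,L_4\}$. The second vertex of any path from $\mathbf V$ to $\mathbf N$ is either the non-collider $L_0$ or a measured collider with no children. In both cases the path is blocked given $L_0$. Hence $\{L_0\}$ is a cover in $\mathcal G_2$.

**Remaining conditions.** Every edge has exactly one end in $\mathbf A$, so there are no triangles. Distinct covers have no common child, so the collider condition is vacuous. Thus Assumption 3 holds. Each cover already points to all its pure children, and no two covers have equal size. Both graphs are therefore fixed by $\mathcal O_{\rm skeleton}$ and $\mathcal O_{\min}$.

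**Equal distribution sets.** Setting the coefficients out of $L_0$ to zero gives $\mathcal M(\mathcal G_1)\subseteq\mathcal M(\mathcal G_2)$. Conversely, a matrix in $\mathcal M(\mathcal G_2)$ has the form

$$\Lambda\Psi\Lambda^\top+\Omega_X=(\Lambda\Psi^{1/2})(\Lambda\Psi^{1/2})^\top+\Omega_X,$$

where $\Lambda$ is the $10\times4$ loading matrix and $\Psi$ is the covariance of $\mathbf A$. This matrix lies in $\mathcal M(\mathcal G_1)$, whose loadings are unrestricted.

**Contradiction.** By Appendix A.1, some $\Sigma^*\in\mathcal M(\mathcal G_1)$ satisfies Assumption 1 for $\mathcal G_1$. It does so for $\mathcal G_2$ as well, since the distribution sets coincide. Let $\hat{\mathcal G}$ be a minimizer for $\Sigma^*$ in the problem of Section 5.1. One exists because finite scores are nonnegative integers and $\mathcal G_1$ has finite score.

Applied to each of the two true graphs, Theorem 3 of Ng et al. would make $\mathcal O_{\rm atomic}(\hat{\mathcal G})$ Markov equivalent to both $\mathcal O_{\rm atomic}(\mathcal G_1)$ and $\mathcal O_{\rm atomic}(\mathcal G_2)$. This is impossible, since they have four and five latent variables, respectively. ∎
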